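\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vv}[1]{\boldsymbol{#1}}
\newcommand{\mm}[1]{\mathbf{#1}}
\newcommand{\x}{\vv x}
\newcommand{\av}{\vv a}
\newcommand{\X}{\vv X}
\newcommand{\Y}{\vv Y}
\newcommand{\G}{\vv G}
\newcommand{\ze}{\vv\zeta}
\newcommand{\I}{\mm I}
\newcommand{\B}{\mm B}
\newcommand{\J}{\mm J}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\prox}{prox}
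\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Deterministic Implicit Langevin Algorithms\\
for Normalizing Constants and Volumes of Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Implicit Langevin algorithms turn each move of a sampler into a convex optimization problem, but they still rely on random noise. We show that the randomness can be removed for every density on $\R^d$ whose negative logarithm is a sum of $n$ convex functions of linear forms. This class contains the posteriors of log-concave generalized linear models and the uniform distributions on polytopes. Two explicit convex programs determine the normalizing constant within a factor $(1+\eps)^d$, with no assumption on smoothness, conditioning or design. The larger program is a tree of fully implicit steps driven by a fixed list of sign vectors. Under a Gaussian prior, its leaves also approximate the posterior marginals. As a consequence, for each fixed $\eps>0$, the volume of a polytope given by $n$ inequalities can be approximated within a factor $(1+\eps)^d$ deterministically, in polynomial time when $n=O(d)$ and in quasi-polynomial time for all $n$. To our knowledge, the deterministic algorithms previously known to reach this accuracy on general polytopes take time exponential in $d$.
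\end{abstract}

\section{Introduction}
Two basic tasks of Bayesian computation are to represent a density
\[
\pi(\x)=Z^{-1}e^{-f(\x)},\qquad \x\in\R^d,
\]
by finitely many points, and to evaluate its normalizing constant $Z$. When $f$ is convex, Markov chain Monte Carlo accomplishes both in randomized polynomial time \citep{dfk,lv06}. Many of the chains in use discretize the Langevin diffusion. \citet{hsr} studied the $\theta$-method discretizations, with the posteriors of generalized linear models (GLMs) as their main application. The fully implicit member of this family is
\begin{equation}\label{eq:ila}
\X_k=\X_{k-1}-\tfrac h2\nabla f(\X_k)+\sqrt h\,\G_k,\qquad \G_k\sim\mathcal N(\vv 0,\I).
\end{equation}
Each step of this implicit Langevin algorithm (ILA) is a convex minimization. They proved that, for smooth and strongly convex $f$, the chain is stable at every step size. They also observed that the implicit solve shrinks the noise in the directions where $f$ is strongly curved. Implicit schemes were considered earlier by \citet{wibisono}, among others, and have since been accelerated \citep{klatzer}, preconditioned \citep{wanglu} and Metropolis-adjusted \citep{dobson}.

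In all of these methods, convex optimization does everything except supply the noise. It is natural to ask whether it can do the whole job. \emph{Can a log-concave integral be read off from a convex program of moderate size, with no randomness?}

If $f$ is a black box, it cannot. A deterministic algorithm that makes polynomially many membership queries misjudges the volume of some convex body by a factor $d^{\Omega(d)}$, and even a factor $C^d$ requires exponentially many queries \citep{bf87,bf88}. \citet{dv} and \citet{dadush} obtain a factor $(1+\eps)^d$ in time $(1/\eps)^{O(d)}$, which is essentially optimal in that model.

The potential of a GLM, however, is not a black box. It is an explicit sum of convex functions of linear forms. The best studied potential of this kind is the indicator of a polytope given by $n$ inequalities, for which $Z$ is the volume. Computing it exactly is \#P-hard \citep{df}. The largest inscribed ellipsoid determines it within a factor $(C\log(2n/d))^{d/2}$ \citep{ball,ballpajor}, and \citet{br} gave an efficiently computable formula that is correct within a factor $C^{n-d}$. Much better accuracy is available for special families; see for example \citet{bencs}. For general polytopes, even with $n=3d$, we know of no deterministic algorithm that reaches the factor $(1+\eps)^d$ in subexponential time.

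We obtain such an algorithm, for all potentials of GLM type, by derandomizing an implicit scheme. The shrinking of the noise by the implicit step is what keeps the error proportional to $d$, however many terms the potential has.

\subsection{Contributions}
\begin{enumerate}
\item We give two explicit convex programs that determine $\log Z$ up to an additive error $O(\eps d)$ (Theorem~\ref{thm:main}). Their sizes depend on $n$, $d$ and $\eps$ only. In particular, no condition number enters.
\item Under a strongly log-concave product prior, the solution of the second program is a deterministic point set that approximates the marginals of $\pi$ on average (Theorem~\ref{thm:marg}).
\item We show that, in a backward recursion of implicit steps, Gaussian noise can be replaced by sign vectors with limited independence (Theorem~\ref{thm:derand}). The proof rests on a third-order estimate that one implicit step creates and further implicit steps preserve.
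\item We deduce a deterministic $(1+\eps)^d$-approximation of the volume of any rational polytope. It runs in polynomial time when $n=O(d)$ and in quasi-polynomial time in general (Theorem~\ref{thm:vol}).
\end{enumerate}
All proofs are collected in Appendix~\ref{sec:proofs}.

\paragraph{Notation.}
Vectors and matrices are set in bold, $\|\cdot\|$ is the Euclidean norm, and $\|\X\|_{L^2}^2=\E\|\X\|^2$. The symbols $G$ and $\G$ denote standard Gaussian variables and vectors. For a convex function $g$ and $s>0$, we write
\[
\cM_sg(\x)=\min_{\vv p}\Big\{g(\vv p)+\frac{\|\vv p-\x\|^2}{2s}\Big\},\quad
\cP_sg(\x)=\E g(\x+\sqrt s\,\G),\quad
\cH_sg=-\log\cP_s(e^{-g}).
\]
The minimizer in $\cM_sg(\x)$ is $\prox_{sg}(\x)$. All three operators are monotone and commute with adding constants, and $\cH_s\cH_t=\cH_{s+t}$. For a convex function $\phi$ on $\R$, we put
\[
\bar\phi(z,r)=\tfrac12\phi(z+r)+\tfrac12\phi(z-r).
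\]
This function is jointly convex, and nondecreasing in $r\ge0$.

\section{Deterministic Implicit Langevin Algorithm (d-ILA)}
The algorithm requires only the following structure.

\begin{assumption}\label{ass:glm}
We have $f(\x)=\sum_{i=1}^n\phi_i(\av_i^\top\x)$, where the $\av_i\in\R^d$ are nonzero and the $\phi_i:\R\to(-\infty,\infty]$ are convex and lower semicontinuous. Moreover, $0<Z=\int e^{-f}<\infty$.
\end{assumption}

Finiteness of $Z$ forces $n\ge d$. The assumption covers logistic, probit, Poisson and quantile regression with an arbitrary design. A Gaussian or Laplace prior contributes $d$ further terms, and each linear constraint contributes one.

Throughout, $1/\eps\ge2$ is an integer, and
\begin{equation}\label{eq:par}
\ell=\Big\lceil\log\frac{4n}{\eps d}\Big\rceil,\qquad
\eta=\frac{\eps^2}{16\ell},\qquad
\tau=\frac{16}{\eps^3},\qquad
T=\frac{2^{32}\ell^4}{\eps^{17}},\qquad
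h=\frac\tau T .
\end{equation}
The constants and exponents have not been optimized.

The first program chooses coordinates. Over $\x\in\R^d$ and symmetric $\B\succ0$, it minimizes the convex function
\begin{equation}\label{eq:john}
\sum_{i=1}^n\bar\phi_i\big(\av_i^\top\x,\|\B\av_i\|\big)-\log\det\B .
\end{equation}
For a polytope, this is the problem of the largest inscribed ellipsoid. In general, it is a two-point version of the Gaussian variational approximation \citep{challis}. Given an approximate minimizer $(\x_0,\B_0)$, put
\[
r_i=\|\B_0\av_i\|,\qquad \vv w_i=\B_0\av_i/r_i,\qquad
\mm Q=\I+\frac dn\sum_{i=1}^n\vv w_i\vv w_i^\top,
\]
and choose a square matrix $\mm L$ with $\mm Q\preceq\mm L^\top\mm L\preceq4\mm Q$. The substitution $\x=\x_0+\B_0\mm L^{-1}\tilde\x$ yields a potential of the same form, with data
\begin{equation}\label{eq:newdata}
\tilde\av_i=\mm L^{-\top}\vv w_i,\qquad \tilde\phi_i(z)=\phi_i(\av_i^\top\x_0+r_iz).
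\end{equation}

The second program runs an implicit scheme along every path of a finite noise tree. Let $S$ be a list of at most $(2d)^{4\ell}$ vectors in $\{\pm1\}^d$, such that any $4\ell$ or fewer coordinates of a uniformly chosen entry are independent uniform signs. To construct one, evaluate all polynomials of degree less than $4\ell$ at $d$ points of a binary field with at most $2d$ elements, and keep one bit of each value; see \citet{abi} for such constructions. Let $\ze_1,\dots,\ze_T$ be independent uniform entries of $S$. Expectations over these vectors are finite averages over the leaves of the tree $S^T$.

The unknowns are a vector $\X_k\in\R^d$ at each node of depth $k=0,\dots,T$, and a vector $\Y\in\R^n$ at each leaf. Thus $\X_k$ depends only on the first $k$ entries drawn. Set $h_k=h$ for $k<T$ and $h_T=\eta$, and define
\[
\mathcal C(\X)=\sum_{k=1}^T\frac{\|\X_k-\X_{k-1}-\sqrt h\,\ze_k\|^2}{2h_k}.
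\]
For data $(\av_i,\phi_i)$, with $\mm A$ the matrix whose rows are the $\av_i^\top$, the program is
\begin{equation}\label{eq:tree}
V=\inf\Big\{\E\Big[\sum_{i=1}^n\phi_i(Y_i)+\frac{\|\mm A\X_T-\Y\|^2}{2\eta}+\mathcal C(\X)\Big]\ :\ \E\Y=\mm A\,\E\X_T\Big\}.
\end{equation}

To see the connection with \eqref{eq:ila}, replace the terms involving $\Y$ by a finite convex terminal cost $g(\X_T)$. Dynamic programming gives value functions $v_T=g$ and $v_{k-1}=\cA\cM_{h_k}v_k$, where $\cA g(\x)=\E g(\x+\sqrt h\,\ze_1)$. Since $\cM_h$ does not change an infimum,
\begin{equation}\label{eq:dp}
\cV(g):=\inf_{\X}\E\big[g(\X_T)+\mathcal C(\X)\big]=\inf_{\x}\,(\cM_h\cA)^T\cM_\eta g(\x).
\end{equation}
For differentiable $g$, an optimal path satisfies
\[
\X_k=\X_{k-1}-h_k\nabla v_k(\X_k)+\sqrt h\,\ze_k .
\]
This is a fully implicit step in a time-dependent potential, with signs in place of Gaussians. It discretizes, on a scenario tree \citep{rw}, the control problem that represents a Gaussian integral \citep{bd,lehec}. The full procedure is given in Algorithm~\ref{alg}.

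\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\Input{- Data $(\av_i,\phi_i)_{i=1}^n$ satisfying Assumption~\ref{ass:glm}\\
- Accuracy $\eps$, with $1/\eps\ge2$ an integer}
Find $(\x_0,\B_0)$ minimizing \eqref{eq:john} to within $\eps d$\;
Form the data \eqref{eq:newdata}\;
For these data, find a feasible point $(\X,\Y)$ of \eqref{eq:tree} with objective value $\hat V\le V+\eps d$\;
Return $\hat Z=|\det(\B_0\mm L^{-1})|\,(2\pi\tau)^{d/2}\,e^{-\hat V}$\;
\caption{Deterministic Implicit Langevin Algorithm (d-ILA)}\label{alg}
\end{algorithm}

\subsection{Theoretical analysis of Algorithm~\ref{alg}}
Our main result bounds the error of $\hat Z$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:glm}, both programs in Algorithm~\ref{alg} have finite value, and
\[
|\log\hat Z-\log Z|\le24\,\eps d .
\]
The program \eqref{eq:tree} has at most $3n(2d)^{4\ell T}=n\,(2d)^{O(\ell^5/\eps^{17})}$ variables.
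\end{theorem}

\begin{remark}
For fixed $\eps$, the size is polynomial in the proportional regime $n=O(d)$, and is $\exp(O(\log^6(2n)))$ in general. Conditioning can affect the running time only through the convex solver.
\end{remark}

The leaves of the tree can also serve as samples. \citet{hsr} assess a point set by a discrepancy between marginals, averaged over the coordinates. We do the same, using the 1-Wasserstein distance $W_1$. The next assumption holds for a Gaussian prior of precision $m\I$.

\begin{assumption}\label{ass:prior}
For $j=1,\dots,d$, the vector $\av_j$ is the $j$-th coordinate vector and $\phi_j$ is $m$-strongly convex.
\end{assumption}

\begin{theorem}\label{thm:marg}
Suppose Assumptions~\ref{ass:glm} and~\ref{ass:prior} hold. Let $\mu$ be the empirical distribution of the points $(x_{0,j}+r_jY_j)_{j=1}^d$, one for each leaf, computed by Algorithm~\ref{alg}. Then the coordinate marginals of $\mu$ and $\pi$ satisfy
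\[
\frac1d\sum_{j=1}^dW_1(\mu_j,\pi_j)\le40\sqrt{\eps/m}.
\]
\end{theorem}

\section{Implicit steps with limited independence}
The results above are derived from a statement about smooth potentials. The vectors in \eqref{eq:newdata} satisfy
\begin{equation}\label{eq:norm}
\|\av_i\|\le1,\qquad \sum_{i=1}^n\av_i\av_i^\top\preceq\frac nd\,\I,
\end{equation}
because $\mm L^\top\mm L\succeq\mm Q$. We consider functions $\psi\in C^3(\R)$ with
\begin{equation}\label{eq:smooth}
0\le\psi''\le\frac1\eta,\qquad
|\psi'''|\le\beta\Big(\psi''+\frac{e^{-\ell}}\eta\Big),\qquad
\beta=3\sqrt{\ell/\eta}.
\end{equation}
The bound on $\psi'''$ is a slightly weakened form of the self-concordance condition of \citet{bach}.

\begin{theorem}\label{thm:derand}
Let $F(\x)=\sum_{i=1}^n\psi_i(\av_i^\top\x)$, where \eqref{eq:norm} holds and each $\psi_i$ satisfies \eqref{eq:smooth}. Then
\[
\sup_{\x\in\R^d}\big|(\cM_h\cA)^T\cM_\eta F(\x)-\cH_\tau\cM_\eta F(\x)\big|\le\eps d .
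\]
\end{theorem}

Replacing Gaussian increments by signs is classical in the weak approximation of diffusions \citep{kp}. \citet{kane} used sums of vectors with limited independence as pseudorandom Gaussians, and \citet{hkm} built pseudorandom generators for polytopes. Those generators approximate probabilities additively, whereas the probabilities relevant here are exponentially small in $d$. The implicit steps steer the paths into the rare event. What remains to be derandomized is an average of convex functions, where an additive error of order $\eps d$ is acceptable.

The difficulty is that $\nabla^2F$ may be of order $n/(d\eta)$, so a direct Taylor expansion loses a power of $n/d$. The last implicit step removes this loss. To first order, it transforms a perturbation $\ze$ into $\J\ze$, where $\J=(\I+\eta\nabla^2F)^{-1}$. The matrix $\eta\J^2$ is, up to normalization, the proposal covariance on which \citet{hsr} base their step size heuristic. Since $\lambda/(1+\lambda)^2\le1/4$,
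\begin{equation}\label{eq:damp}
\tr\big(\eta\J^2\,\nabla^2F\big)\le d/4,
\end{equation}
however large the Hessian is. By \eqref{eq:smooth}, the same trace controls the third-order terms.

The variable $\Y$ in \eqref{eq:tree} reduces arbitrary convex $\phi_i$ to this smooth case, by allowing each linear predictor to deviate slightly from $\av_i^\top\X_T$. On its own this relaxation would be too generous, since loosening a single facet can increase a volume exponentially. The constraint that the deviations have mean zero prevents any such gain, because the integral is a log-concave function of the deviations.

\section{Volumes of polytopes}
When each $\phi_i$ is the indicator of a half-line, \eqref{eq:tree} is a convex quadratic program. Theorem~\ref{thm:main} then gives a bound in the Turing model.

\begin{theorem}\label{thm:vol}
Let $P=\{\x\in\R^d:\av_i^\top\x\le b_i,\ i=1,\dots,n\}$ be bounded with nonempty interior, and have rational data of bit length $N$. Given $\delta\in(0,1/2]$, a deterministic algorithm computes $\hat Z$ with
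\[
(1+\delta)^{-d}\vol(P)\le\hat Z\le(1+\delta)^d\vol(P)
\]
in time $N^{O(1)}\,(2d)^{O(\delta^{-17}\log^5(2n/(\delta d)))}$.
\end{theorem}

In other words, $\vol(P)^{1/d}$ has a deterministic polynomial-time approximation scheme when $n=O(d)$, and a quasi-polynomial one for all $n$. Table~\ref{tab} compares this with earlier work. The estimate of \citet{br} remains the more accurate one when $n-d=o(d)$.

\begin{table}[ht]
\centering
\caption{Deterministic approximation of $\vol(P)$, for fixed $\delta$}\label{tab}
\vspace{2mm}
\begin{tabular}{l|c|c}
\hline
Method & Factor & Time\\ \hline
Largest inscribed ellipsoid & $(C\log(2n/d))^{d/2}$ & polynomial\\
\citet{br} & $C^{n-d}$ & polynomial\\
\citet{dv,dadush} & $(1+\delta)^d$ & $2^{O(d)}N^{O(1)}$\\
Theorem~\ref{thm:vol}, $n=O(d)$ & $(1+\delta)^d$ & polynomial\\
Theorem~\ref{thm:vol}, any $n$ & $(1+\delta)^d$ & quasi-polynomial\\ \hline
\end{tabular}
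\end{table}

\begin{remark}
The number of linear extensions of a partial order on $d$ elements is $d!$ times the volume of a polytope with $O(d^2)$ facets \citep{stanley}. It can therefore be approximated within a factor $(1+\delta)^d$ in deterministic quasi-polynomial time. The time is polynomial if there are $O(d)$ covering relations.
\end{remark}

\section{Conclusions}
For log-concave densities of GLM type, and at any fixed accuracy per coordinate, implicit steps can replace Monte Carlo altogether. One convex program chooses coordinates. A second returns the normalizing constant and, under a Gaussian prior, a point set for the marginals. The exponential lower bounds for deterministic volume estimation from a membership oracle therefore do not carry over, at this accuracy, to polytopes given by inequalities.

The exponents in \eqref{eq:par} are far too large for computation, and we report no experiments. Two questions remain open. The first is whether polynomial time is possible when $n/d$ is unbounded. The second is whether a factor $1+\delta$, in place of $(1+\delta)^d$, can be reached deterministically in subexponential time. Our argument does not address this, because that accuracy corresponds to $\eps$ of order $1/d$.

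\appendix
\section{Proofs}\label{sec:proofs}
We use the following standard facts.
\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave \citep{prekopa}.
\item[(F2)] If $\pi\propto e^{-f}$ is a log-concave density on $\R^d$, then $\inf f>-\infty$ and $\E_\pi f\le\inf f+d$ \citep{bm}.
\item[(F3)] A log-concave density on $\R$ with variance $\sigma^2$ is bounded by $1/\sigma$ \citep{lv07}.
\item[(F4)] If $\rho$ is $m$-strongly log-concave, then $\KL(\nu\|\rho)\le\frac1{2m}\E_\nu\|\nabla\log(\nu/\rho)\|^2$ for every smooth density $\nu$. Also $\log\E_\rho e^{g}\le\E_\rho g+L^2/(2m)$ for every $L$-Lipschitz $g$ \citep{bgl}.
\end{itemize}
We also use $e^{-\ell}\le\eps d/(4n)\le d/(8n)$ and $-\log(1-\eps)\le2\eps$ without comment.

\subsection{Proof of Theorem~\ref{thm:main} (Normalizing Constant)}
This proof uses Theorem~\ref{thm:derand}, which is proved independently in \S\ref{sec:derand}. We first show how to smooth a single term.

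\begin{lemma}\label{lem:1d}
Let $\phi$ be convex, lower semicontinuous and finite on $[-1,1]$, and let $u\in\R$. Define
\[
k(s)=us+\frac{s^2}{2\eta},\qquad
\psi^\circ(z)=-\log\int e^{-\phi(y)-k(z-y)}\frac{\mathrm dy}{\sqrt{2\pi\eta}},\qquad
\psi=\cP_\eta\psi^\circ .
\]
Then $\psi^\circ$ and $\psi$ satisfy \eqref{eq:smooth}, and for all $y,z\in\R$,
\begin{equation}\label{eq:sandwich}
\min_{y'}\{\phi(y')+k(z-y')\}\le\psi(z)\le\bar\phi(y,\eps)+k(z-y)+\frac{\eps d}n .
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi$ be centered, with density $p(t)\propto e^{-t^2/2-w(t)}$ for some convex $w$, and put $\delta=1-\E\xi^2$. We claim that
\begin{equation}\label{eq:third}
0\le\delta\le1,\qquad |\E\xi^3|\le2\delta\sqrt{2\log(1/\delta)} .
\end{equation}
The argument uses the Stein kernel of $\xi$; compare \citet{saumard}. We may assume that $w'$ is Lipschitz. Indeed, $w$ can be replaced by $\cM_sw$, and after recentering the moments converge as $s\downarrow0$ by dominated convergence.

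Since $p'=-(t+w')p$ and $\E\xi=0$, we have $\E w'(\xi)=0$. Define
\[
\omega(t)=\frac1{p(t)}\int_t^\infty w'(s)p(s)\dd s,\qquad\text{so that}\qquad
1-\omega(t)=\frac1{p(t)}\int_t^\infty s\,p(s)\dd s .
\]
Both $w'(s)$ and $s$ are nondecreasing with mean zero, so $0\le\omega\le1$. Integration by parts gives $\E[1-\omega(\xi)]=\E\xi^2$ and $2\E[(1-\omega(\xi))\xi]=\E\xi^3$. Hence $\delta=\E\omega(\xi)\in[0,1]$ and $\E\xi^3=-2\E[\omega(\xi)\xi]$. This settles the case $\delta=0$.

The bound $\E\xi^2\le1$ applies equally to every recentered exponential tilt of $p$. Therefore $\E e^{\lambda\xi}\le e^{\lambda^2/2}$ for all $\lambda\in\R$. For $\delta>0$, Jensen's inequality under the density $\omega p/\delta$ gives
\[
\exp\big(\lambda\,\E[\omega(\xi)\xi]/\delta\big)\le e^{\lambda^2/2}/\delta .
\]
Optimizing over $\lambda$ proves \eqref{eq:third}.

Now let $Y$ have density proportional to $e^{-\phi(y)-k(z-y)}$, and take $\xi=(Y-\E Y)/\sqrt\eta$. Differentiation gives $(\psi^\circ)''(z)=\delta/\eta$ and $(\psi^\circ)'''(z)=-\eta^{-3/2}\E\xi^3$. The function $\delta\sqrt{\log(1/\delta)}$ is increasing on $(0,e^{-\ell}]$, so it is at most $\sqrt\ell\,(\delta+e^{-\ell})$ on $[0,1]$. Thus $\psi^\circ$ satisfies \eqref{eq:smooth}. These inequalities are preserved by averaging translates, so $\psi$ satisfies them too.

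The function $y\mapsto\phi(y)+k(z-y)$ is $\eta^{-1}$-strongly convex, so $\psi^\circ(z)$ is at least its minimum. Since $\psi\ge\psi^\circ$ by Jensen's inequality, the lower bound in \eqref{eq:sandwich} follows.

For the upper bound, consider the event $E=\{|\sqrt\eta\,G|\le\eps/2\}=\{|G|\le2\sqrt\ell\}$. Let $\xi_1$ have the law of $\sqrt\eta\,G$ given $E$. Restricting the integral that defines $\psi^\circ$ to $[y-\eps/2,y+\eps/2]$ and applying Jensen's inequality, we obtain
\begin{equation}\label{eq:restrict}
\psi^\circ(z)\le\E\phi(y+\xi_1)+k(z-y)-\log\mathbb P(E).
\end{equation}
The terms linear in $\xi_1$ have vanished by symmetry. Next let $\xi_2$ be independent of $\xi_1$, with the law of $\sqrt\eta\,G\mathbf 1_E$. By symmetry and $(\psi^\circ)''\le1/\eta$,
\[
\psi(z)\le\E\psi^\circ(z+\xi_2)+\tfrac12\E[G^2\mathbf 1_{E^c}].
\]
Apply \eqref{eq:restrict} at $(y+\xi_2,z+\xi_2)$. The sum $\xi_1+\xi_2$ is symmetric and bounded by $\eps$, so $\E\phi(y+\xi_1+\xi_2)\le\bar\phi(y,\eps)$. Finally, $\mathbb P(E^c)\le2e^{-2\ell}$. By the Cauchy--Schwarz inequality, the two error terms sum to at most $4e^{-2\ell}+\frac{\sqrt6}2e^{-\ell}\le2e^{-\ell}\le\eps d/n$.
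\end{proof}

The accuracy of \eqref{eq:tree} depends on the coordinates through the quantities
\[
U=\sum_{i=1}^n\bar\phi_i(0,1),\qquad \Delta=U-\inf f,\qquad
\Gamma=-\log\,\sup_{\vv c\in\R^d}\int e^{-\|\x-\vv c\|^2/(2\tau)}\pi(\x)\dd\x .
\]

\begin{proposition}\label{prop:value}
Suppose that Assumption~\ref{ass:glm} and \eqref{eq:norm} hold, and that $U<\infty$. Then
\[
-\eps\Delta-4\eps d\ \le\ V-\Big(\frac d2\log(2\pi\tau)-\log Z\Big)\ \le\ \Gamma+\eps\Delta+4\eps d .
\]
\end{proposition}

\begin{proof}
Joint convexity of $\bar\phi_i$ gives, for all $\vv y\in\R^n$,
\begin{equation}\label{eq:shrink}
\sum_i\bar\phi_i\big((1-\eps)y_i,\eps\big)\le(1-\eps)\sum_i\phi_i(y_i)+\eps U .
\end{equation}
By Jensen's inequality, every feasible point of \eqref{eq:tree} satisfies
\begin{equation}\label{eq:jensen}
\E\sum_i\phi_i(Y_i)\ge f(\E\X_T)\ge\inf f .
\end{equation}

\emph{Upper bound.} Let $\Phi(\vv v)$ be the value of \eqref{eq:tree} when its constraint is replaced by $\E(\mm A\X_T-\Y)=\vv v$. The function $\Phi$ is convex. Taking all $\X_k=\vv0$ and $\Y=-\vv v$ shows that $\Phi<\infty$ on $[-1,1]^n$, and $\Phi(\vv0)=V>-\infty$ by \eqref{eq:jensen}. Hence $\Phi$ has a subgradient $-\vv u$ at $\vv0$. This means that, for all $(\X,\Y)$, the objective plus $\vv u^\top\E(\mm A\X_T-\Y)$ is at least $V$.

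Construct $\psi_i$ from $(\phi_i,u_i)$ by Lemma~\ref{lem:1d}, and put $F(\x)=\sum_i\psi_i(\av_i^\top\x)$. Minimizing over $\Y$ and using the lower bound in \eqref{eq:sandwich} gives $V\le\cV(F)$. By \eqref{eq:dp}, Theorem~\ref{thm:derand} and $\cM_\eta F\le F$,
\[
V\le\inf\cH_\tau F+\eps d .
\]
The upper bound in \eqref{eq:sandwich} with $y=z$, together with \eqref{eq:shrink}, gives $F((1-\eps)\x)\le f(\x)+\eps\Delta+\eps d$. A change of variables now shows that, for every $\vv c$,
\[
e^{-\cH_\tau F((1-\eps)\vv c)}\ge(2\pi\tau)^{-d/2}(1-\eps)^d\,e^{-\eps\Delta-\eps d}\int e^{-f(\x)-\|\x-\vv c\|^2/(2\tau)}\dd\x .
\]
Optimizing over $\vv c$ proves the upper bound.

\emph{Lower bound.} Put $\varphi_i(z)=\phi_i((1-\eps)z)$ and
\[
q(\vv v)=\int\exp\Big(-\sum_i\varphi_i(\av_i^\top\x+v_i)\Big)\dd\x,\qquad \vv v\in\R^n .
\]
By (F1), $q$ is log-concave. It is positive near $\vv0$, and $q(\vv0)=(1-\eps)^{-d}Z$ is finite. So there is a vector $\vv u$ with $q(\vv v)\le q(\vv0)e^{-\vv u^\top\vv v}$ for all $\vv v$.

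This time, construct $\psi_i^\circ$ and $\psi_i$ from $(\varphi_i,u_i)$. Put $F^\circ(\x)=\sum_i\psi_i^\circ(\av_i^\top\x)$ and $F(\x)=\sum_i\psi_i(\av_i^\top\x)$. By Fubini's theorem, with $\G$ in $\R^n$,
\[
\int e^{-F^\circ}=\E\big[q(\sqrt\eta\,\G)\,e^{\sqrt\eta\,\vv u^\top\G}\big]\le(1-\eps)^{-d}Z .
\]
Since $\|\av_i\|\le1$ and $\psi_i^\circ$ is convex, $F\ge\cP_\eta F^\circ$. The Gibbs variational principle, stated in \eqref{eq:gibbs} below, gives $\cM_\eta\cP_\eta F^\circ\ge\cH_\eta F^\circ$. Therefore
\[
\cH_\tau\cM_\eta F\ge\cH_{\tau+\eta}F^\circ\ge\frac d2\log(2\pi\tau)-\log\int e^{-F^\circ}.
\]
By \eqref{eq:dp} and Theorem~\ref{thm:derand}, it follows that $\cV(F)\ge\frac d2\log(2\pi\tau)-\log Z-3\eps d$.

Let $(\X,\Y)$ be feasible for \eqref{eq:tree}, with finite objective. Apply the upper bound in \eqref{eq:sandwich} with $z=\av_i^\top\X_T$ and $y=Y_i$, noting that $\bar\varphi_i(y,\eps)\le\bar\phi_i((1-\eps)y,\eps)$. The terms linear in $\vv u$ have mean zero by the constraint. Using \eqref{eq:shrink} and then \eqref{eq:jensen},
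\[
\E F(\X_T)\le\E\Big[\sum_i\phi_i(Y_i)+\frac{\|\mm A\X_T-\Y\|^2}{2\eta}\Big]+\eps\Delta+\eps d .
\]
Hence $\cV(F)\le V+\eps\Delta+\eps d$, which proves the lower bound.
\end{proof}

\begin{lemma}\label{lem:position}
The infimum of \eqref{eq:john} is finite. If $(\x_0,\B_0)$ attains it to within $\eps d$, then the data \eqref{eq:newdata} satisfy $\Delta\le3d$ and $\Gamma\le16\eps d$.
\end{lemma}

\begin{proof}
Write $U(\x,\B)$ for the sum in \eqref{eq:john}. It is convex, and it is finite for some $\B\succ0$ because the domain of $f$ has an interior point. It is also at least the average of $f$ over the ellipsoid $\x+\B D$, where $D$ is the unit ball. By Jensen's inequality, $Z\ge\vol(D)\det(\B)\,e^{-U(\x,\B)}$. So \eqref{eq:john} is bounded below.

We work first with the intermediate data $(\vv w_i,\tilde\phi_i)$. Their objective \eqref{eq:john} at $(\x,\B)$ equals, up to a constant, the original objective at $(\x_0+\B_0\x,(\B_0\B^2\B_0)^{1/2})$. Hence $(\vv0,\I)$ is optimal for them to within $\eps d$, and $U(\vv0,\I)=U$. Given $\x$ and $\B\succeq0$, compare $(\vv0,\I)$ with $(\eps\x,(1-\eps)\I+\eps\B)$. Convexity and $(1-\eps)\I+\eps\B\succeq(1-\eps)(\I+\eps\B)$ give
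\begin{equation}\label{eq:opt}
\log\det(\I+\eps\B)\le\eps\big(U(\x,\B)-U+3d\big).
\end{equation}
Taking $\B=0$ shows that $\Delta\le3d$. The further change of variables by $\mm L$ does not alter $\Delta$.

Let $\X\sim\pi$ have mean $\bar\x$ and covariance $\vv\Sigma$ in the intermediate coordinates. The conditional means of $\vv w_i^\top\X$ above and below its median are $\vv w_i^\top\bar\x\pm s_i$, where $s_i$ is its mean absolute deviation from the median. By (F1) and (F3), $s_i\ge\|\vv\Sigma^{1/2}\vv w_i\|/4$. Jensen's inequality and (F2) then give $U(\bar\x,\vv\Sigma^{1/2}/4)\le\E f(\X)\le U+d$. From \eqref{eq:opt},
\[
\log\det(\I+\eps^2\vv\Sigma/16)\le2\log\det(\I+\eps\vv\Sigma^{1/2}/4)\le8\eps d .
\]
For positive semidefinite $\mm C$ and $\mm D$, expansion in exterior powers gives
\[
\det(\I+\mm C\mm D)=\sum_k\tr(\wedge^k\mm C\,\wedge^k\mm D)\le\sum_k\tr(\wedge^k\mm C)\tr(\wedge^k\mm D)\le\det(\I+\mm C)\det(\I+\mm D).
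\]
Take $\mm C=\eps\mm L^\top\mm L$, whose trace is at most $8\eps d$, and $\mm D=\eps^2\vv\Sigma/16$. The covariance $\tilde{\vv\Sigma}$ of $\tilde\X=\mm L\X$ therefore satisfies $\Lambda:=\log\det(\I+\tilde{\vv\Sigma}/\tau)\le16\eps d$.

It remains to show that $\Gamma\le\Lambda$. Let $\tilde\pi$ be the law of $\tilde\X$, and let $\nu$ be its conditional law given $\tilde\X+\sqrt\tau\,\G$. Choosing $\vv c$ to be the mean of $\nu$, the Gibbs variational principle gives
\[
\Gamma\le\KL(\nu\|\tilde\pi)+\frac{\tr\operatorname{Cov}(\nu)}{2\tau}.
\]
The expectation of the first term is a mutual information. It is at most $\Lambda/2$, since Gaussians maximize entropy for a given covariance. By comparison with the best linear estimator, the expectation of the second term is at most $\tr[\tilde{\vv\Sigma}(\I+\tilde{\vv\Sigma}/\tau)^{-1}]/(2\tau)\le\Lambda/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
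The data \eqref{eq:newdata} satisfy \eqref{eq:norm}, and their normalizing constant is $\tilde Z=Z/|\det(\B_0\mm L^{-1})|$. By Proposition~\ref{prop:value}, Lemma~\ref{lem:position} and $V\le\hat V\le V+\eps d$,
\begin{equation}\label{eq:final}
-7\eps d\le\hat V-\frac d2\log(2\pi\tau)+\log\tilde Z\le24\eps d .
\end{equation}
The middle expression is $\log Z-\log\hat Z$. The tree has $|S|^T$ leaves and at most $2|S|^T$ nodes, which gives the number of variables.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:marg} (Marginals)}
\begin{proof}
We work with the data \eqref{eq:newdata} and drop the tildes. For $j\le d$, the function $\phi_j$ is now $m_j$-strongly convex, with $m_j=mr_j^2$. Write $z_j=\av_j^\top\x$, and let $D_j$ be $\sqrt m\,W_1(\mu_j,\pi_j)$, measured in the original coordinates. By Kantorovich duality, there is a 1-Lipschitz function $g_j$ with
\[
D_j=\E_\pi g_j(\sqrt{m_j}\,z_j)-\E g_j(\sqrt{m_j}\,Y_j).
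\]
Put $\alpha=\sqrt\eps$, and let $\hat g_j$ be the convolution of $g_j$ with the uniform law on $[-2\alpha,2\alpha]$. Then $|\hat g_j-g_j|\le\alpha$. Define $\chi_j(z)=\alpha[\hat g_j(\sqrt{m_j}\,z)-\hat g_j(0)]$. This function vanishes at $0$ and satisfies $|\chi_j'|\le\alpha\sqrt{m_j}$ and $|\chi_j''|\le m_j/2$. Moreover,
\begin{equation}\label{eq:test}
\E_\pi\chi_j(z_j)-\E\chi_j(Y_j)\ge\alpha(D_j-2\alpha).
\end{equation}

Replace $\phi_j$ by the convex function $\phi_j+\chi_j$ for $j\le d$, and mark the resulting quantities with a subscript $\chi$. Strong convexity gives $\sum_jm_j/2\le U-f(\vv0)\le\Delta$, so $U_\chi\le U+\sum_jm_j/4\le U+\Delta/2$. Applied at the midpoint of $\vv0$ and $\x$, it also gives
\[
f(\x)\ge2f(\x/2)-f(\vv0)+\tfrac14\sum_jm_jz_j^2\ge\inf f-\Delta+\tfrac14\sum_jm_jz_j^2 .
\]
Since $\chi_j(z)\ge-m_jz^2/4-\alpha^2$, we obtain $\inf f_\chi\ge\inf f-\Delta-d$. Hence $\Delta_\chi\le\frac52\Delta+d\le9d$.

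In the original coordinates, $\pi$ is $m$-strongly log-concave and $\sum_j\chi_j$ is $\alpha\sqrt{md}$-Lipschitz. By (F4),
\[
\log(Z_\chi/Z)\le-\sum_j\E_\pi\chi_j(z_j)+\alpha^2d/2 .
\]
The computed point $(\X,\Y)$ is feasible for the perturbed program. The lower bound in Proposition~\ref{prop:value} therefore gives
\[
\hat V+\sum_j\E\chi_j(Y_j)\ge\frac d2\log(2\pi\tau)-\log Z_\chi-13\eps d .
\]
Combining the last two displays with \eqref{eq:final} and \eqref{eq:test}, we find $\alpha\sum_j(D_j-2\alpha)\le37\eps d+\alpha^2d/2$. Thus $\sum_jD_j\le40\sqrt\eps\,d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:derand} (Limited Independence)}\label{sec:derand}
Call a random vector $\ze$ in $\R^d$ \emph{admissible} if
\[
\E(\vv v^\top\ze)^{2j}\le(2j-1)!!\,\|\vv v\|^{2j}\qquad\text{for all }\vv v\in\R^d\text{ and }1\le j\le2\ell .
\]
A standard Gaussian vector is admissible. So is $\ze_1$, because its moments up to order $4\ell$ are those of independent signs. If $\ze$ is admissible and $\J$ is a fixed matrix of spectral norm at most one, then $\J\ze$ is admissible.

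Write $R_g(\x,\vv v)=\nabla g(\x+\vv v)-\nabla g(\x)-\nabla^2g(\x)\vv v$, and put $K=16\sqrt\ell\,\eta^{-3/2}$. Let $\cG$ be the class of convex functions $g\in C^2(\R^d)$ such that $\nabla^2g\preceq\I/\eta$ and
\begin{equation}\label{eq:class}
\|R_g(\x,t\ze)\|_{L^2}\le Kt^2\sqrt d\qquad\text{for all }\x\in\R^d,\ t\in[0,\sqrt h]\text{ and admissible }\ze .
\end{equation}

We will use the following identity twice. Let $g\in C^2$ be convex, and put $\vv p=\prox_{sg}(\x)$ and $\J=(\I+s\nabla^2g(\vv p))^{-1}$. Then $\cM_sg$ is convex and $C^2$, with gradient $(\x-\vv p)/s$ and Hessian $(\I-\J)/s$ at $\x$. Consequently,
\begin{equation}\label{eq:e}
R_{\cM_sg}(\x,t\ze)=-\vv e/s,\qquad\text{where}\quad \vv e=\prox_{sg}(\x+t\ze)-\vv p-t\J\ze .
\end{equation}

\begin{lemma}\label{lem:base}
Under the hypotheses of Theorem~\ref{thm:derand}, $\cM_\eta F\in\cG$.
\end{lemma}

\begin{proof}
The Hessian bound is immediate. Use \eqref{eq:e} with $g=F$ and $s=\eta$, and put
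\[
z_i=\av_i^\top\vv p,\qquad \delta_i=t\,\av_i^\top\J\ze,\qquad e_i=\av_i^\top\vv e,\qquad
\rho_i=\psi_i'(z_i+\delta_i)-\psi_i'(z_i)-\psi_i''(z_i)\delta_i .
\]
Subtracting the optimality conditions of the two proximal problems gives
\[
\vv e/\eta=-\sum_i\big[\psi_i'(z_i+\delta_i+e_i)-\psi_i'(z_i+\delta_i)+\rho_i\big]\av_i .
\]
Set $\gamma=e^{-\ell}/\eta$ and $D_i=\psi_i'(z_i+\delta_i+e_i)-\psi_i'(z_i+\delta_i)+\gamma e_i$, so that $e_iD_i\ge0$. By \eqref{eq:norm}, $\gamma\sum_ie_i^2\le\|\vv e\|^2/(4\eta)$. Taking the inner product with $\vv e$, we obtain
\begin{equation}\label{eq:energy}
\frac{3\|\vv e\|^2}{4\eta}\le\sum_i-e_i(D_i+\rho_i).
\end{equation}

Call $i$ \emph{good} if $3\beta|\delta_i|\le1$, and \emph{bad} otherwise. Put $c_i=\psi_i''(z_i)+\gamma$. By \eqref{eq:smooth}, $\log(\psi_i''+\gamma)$ is $\beta$-Lipschitz. For good $i$, this implies
\[
|\rho_i|\le c_i\beta\delta_i^2\le\frac{c_i}{9\beta},\qquad
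|D_i|\ge\frac{c_i}3\min\Big\{|e_i|,\frac1{2\beta}\Big\}.
\]
If $|e_i|\ge3|\rho_i|/c_i$, then $|D_i|\ge|\rho_i|$, and the $i$-th term of \eqref{eq:energy} is nonpositive. Otherwise that term is at most $|e_i\rho_i|\le3\rho_i^2/c_i\le3c_i\beta^2\delta_i^4$.

For bad $i$, we use only $|\rho_i|\le|\delta_i|/\eta$. By \eqref{eq:norm}, the bad terms sum to at most
\[
\sum_{\text{bad}}|e_i\rho_i|\le\frac{\|\vv e\|}\eta\Big(\frac nd\sum_{\text{bad}}\delta_i^2\Big)^{1/2}
\le\frac{\|\vv e\|^2}{4\eta}+\frac n{d\eta}\sum_{\text{bad}}\delta_i^2 .
\]
Substituting both estimates into \eqref{eq:energy} yields
\begin{equation}\label{eq:ebound}
\tfrac12\|\vv e\|^2\le3\beta^2\sum_i\eta c_i\delta_i^4+\frac nd\sum_i\delta_i^2\,\mathbf 1\{3\beta|\delta_i|>1\}.
\end{equation}

We now take expectations, noting that $\J$ and $c_i$ are not random. Since $\|\J\av_i\|\le1$, admissibility gives $\E\delta_i^4\le3t^4\|\J\av_i\|^2$. By \eqref{eq:damp},
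\[
\sum_i\eta c_i\|\J\av_i\|^2\le\tr\big(\eta\J^2\nabla^2F(\vv p)\big)+ne^{-\ell}\le d/2 .
\]
So the first term of \eqref{eq:ebound} has mean at most $\frac92\beta^2t^4d$.

For the second term, put $j=2\ell$. By \eqref{eq:par}, $9\beta^2jt^2\le162\ell^2h/\eta\le1/4$. Using $(2j-1)!!\le j^j$,
\[
\E\big[\delta_i^2\mathbf 1\{3\beta|\delta_i|>1\}\big]\le(3\beta)^{2j-2}j^jt^{2j}
\le9\beta^2t^4\,j^24^{2-j}=9\beta^2t^4\cdot64\,\ell^2\,16^{-\ell}.
\]
We have $n^2/d\le e^{2\ell}d/64$ and $\ell^2(e^2/16)^\ell\le1$, so the second term has mean at most $9\beta^2t^4d$. Altogether $\E\|\vv e\|^2\le27\beta^2t^4d$. Since $\sqrt{27}\,\beta/\eta\le K$, \eqref{eq:class} follows from \eqref{eq:e}.
\end{proof}

The constant $K$ does not grow under the recursion.

\begin{lemma}\label{lem:closed}
If $g\in\cG$, then $\cA g\in\cG$ and $\cM_hg\in\cG$.
\end{lemma}

\begin{proof}
The function $\cA g$ is an average of translates of $g$, so the first claim follows from the triangle inequality in $L^2$. For the second, use \eqref{eq:e} with $s=h$. The Hessian bound holds because $(\I-\J)/h\preceq\nabla^2g(\vv p)$. Put $\vv p'=\vv p+t\J\ze$ and $\vv r=R_g(\vv p,t\J\ze)$. Then
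\[
\vv p'+h\nabla g(\vv p')=\x+t\ze+h\vv r,
\]
that is, $\vv p'=\prox_{hg}(\x+t\ze+h\vv r)$. Proximal maps are nonexpansive, so $\|\vv e\|\le h\|\vv r\|$. Since $\J\ze$ is admissible, $\|\vv r\|_{L^2}\le Kt^2\sqrt d$.
\end{proof}

\begin{lemma}\label{lem:step}
If $g\in\cG$, then $|\cM_h\cA g-\cH_hg|\le\big(\frac23Kh^{3/2}+\frac{h^2}{2\eta^2}\big)d$ everywhere.
\end{lemma}

\begin{proof}
Let $\ze$ be admissible, with mean zero and identity covariance. By \eqref{eq:class} and the Cauchy--Schwarz inequality,
\[
\Big|\E g(\x+\sqrt h\,\ze)-g(\x)-\frac h2\tr\nabla^2g(\x)\Big|
=\Big|\int_0^{\sqrt h}\E\big[\ze^\top R_g(\x,t\ze)\big]\dd t\Big|\le\tfrac13Kh^{3/2}d .
\]
Applying this to $\ze_1$ and to $\G$ gives $|\cA g-\cP_hg|\le\frac23Kh^{3/2}d$. The same bound then holds for $|\cM_h\cA g-\cM_h\cP_hg|$.

For any convex $g$ with bounded Hessian and any $s>0$, let $\rho(\vv y)\propto\exp(-g(\vv y)-\|\vv y-\x\|^2/(2s))$. Direct computation gives, for every $\vv p$,
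\begin{equation}\label{eq:gibbs}
\cP_sg(\vv p)+\frac{\|\vv p-\x\|^2}{2s}-\cH_sg(\x)=\KL\big(\mathcal N(\vv p,s\I)\,\|\,\rho\big)\ge0 .
\end{equation}
In particular, $\cM_s\cP_sg\ge\cH_sg$. Now take $s=h$ and let $\vv p$ minimize the left side, so that $(\x-\vv p)/h=\E\nabla g(\vv p+\sqrt h\,\G)$. By (F4), the divergence in \eqref{eq:gibbs} is at most
\[
\frac h2\,\E\big\|\nabla g(\vv p+\sqrt h\,\G)-\E\nabla g(\vv p+\sqrt h\,\G)\big\|^2\le\frac{h^2d}{2\eta^2}.
\]
Hence $0\le\cM_h\cP_hg-\cH_hg\le h^2d/(2\eta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:derand}]
By Lemmas~\ref{lem:base} and~\ref{lem:closed}, every function $g_k=(\cM_h\cA)^k\cM_\eta F$ belongs to $\cG$. The operator $\cH_h$ does not increase uniform distances. Lemma~\ref{lem:step} and induction on $k$ therefore give
\[
\sup|g_T-\cH_\tau g_0|\le\Big(\frac{2K\tau^{3/2}}{3\sqrt T}+\frac{\tau^2}{2T\eta^2}\Big)d .
\]
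By \eqref{eq:par}, $K\tau^{3/2}=2^{16}\ell^2\eps^{-15/2}=\eps\sqrt T$, and $\tau^2/(2T\eta^2)=2^{-17}\eps^7/\ell^2\le\eps/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vol} (Volume)}
\begin{proof}
Discard any zero rows, let $\phi_i$ be the convex indicator of $(-\infty,b_i]$, and take $1/\eps=\lceil50/\delta\rceil$. The first step of Algorithm~\ref{alg} asks for an inscribed ellipsoid whose volume is within a factor $e^{\eps d}$ of the largest. A rational pair $(\x_0,\B_0)$ with this property can be found in deterministic polynomial time \citep{gls,kt}.

The numbers $r_i^2$ and the matrix $\mm Q$ are then rational. To obtain a rational $\mm L$, write $\mm Q=\mm R^\top\mm D\mm R$ with $\mm R$ unit triangular and $\mm D$ diagonal. Round each diagonal entry of $\mm D$ up to a power of four to obtain $\mm D'$, and set $\mm L=(\mm D')^{1/2}\mm R$.

In the variables $\X_k$ and $Y_i'=\av_i^\top\x_0+r_iY_i$, the program \eqref{eq:tree} has a convex quadratic objective, the inequalities $Y_i'\le b_i$, and $n$ linear equations. Its coefficients are rational, because $r_i$ enters only through $r_i^2$ and because $\sqrt h=2^{-14}\eps^7/\ell^2$. Such a program can be solved exactly in time polynomial in its bit length \citep{ktk}. By Theorem~\ref{thm:main}, that length is $N^{O(1)}(2d)^{O(\ell^5/\eps^{17})}$.

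Finally, evaluate $\hat Z$ to within a factor $e^{\eps d}$. The total error in the logarithm is at most $25\eps d\le\delta d/2\le d\log(1+\delta)$.
\end{proof}

\end{document}
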